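\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\MEE}{\mathrm{MEE}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\V}{\mathcal V}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beyond Unimodality: A Short Proof of the Approximation Guarantee
for Mahalanobis-Ensemble Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation guarantee for
Mahalanobis-Ensemble Decoding, a greedy token selection rule that stops as
soon as a size-penalized score fails to increase. \citet{xue2026} proved that
its output attains a fraction $1-e^{-\lambda_{\min}(K)}$ of the optimal score,
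provided that the similarity matrix $K$ is well conditioned. Their proof first
shows that the scores along the greedy path are unimodal. We show that this
step can be omitted. After the stopping time we replace the greedy values by a
geometric progression, and the stopping test itself ensures that the new
sequence obeys the classical greedy recursion. This gives the same factor with
no assumption on the condition number. The argument uses one quadratic
inequality, proved by completing the square. The same inequality also yields
the unimodality theorem in a few lines, under a weaker hypothesis.
\end{abstract}

\section{Introduction}

Many decoding methods for language models restrict the next-token distribution
to a small set before sampling. Mahalanobis-Ensemble Decoding (ME-Decoding),
due to \citet{xue2026}, scores such a set by a quadratic energy divided by an
exponential size penalty. It adds tokens greedily until the score fails to
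increase. The main guarantee, their Theorem~3.2, compares the output with the
best set of any size.

For sets of a prescribed size, greedy selection is well understood.
\citet{nemhauser1978} obtained the factor $1-1/e$ for monotone submodular
functions. \citet{das2011} obtained $1-e^{-\lambda_{\min}}$ for the quadratic
energy through the submodularity ratio, and \citet{elenberg2018} derived this
bound from strong concavity. For ratios of submodular functions,
\citet{bai2016} and \citet{perrault2021} build the entire greedy path and
return its best prefix.

These results do not cover a rule that stops at the first decline, since a
better prefix might come later. \citet{xue2026} exclude this possibility with
a separate unimodality theorem. Its proof bounds the spectra of Schur
complements, converts condition numbers into bounds on conditional
correlations, tracks how each marginal gain is updated, and iterates a
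nonlinear recursion. Four further lemmas supply the fixed-size bound. We know
of no other proof of the guarantee. The argument of \citet{elenberg2018} would
shorten the four lemmas, but would leave the unimodality step in place
(Table~\ref{tab:compare}). We therefore ask:

\begin{center}
\fbox{\parbox{0.8\textwidth}{\centering\itshape
Can the stopped output be compared with the optimum without knowing
anything about the rest of the greedy path?}}
\end{center}

\begin{table}[htbp]
\centering\small
\caption{Ingredients used to prove the approximation guarantee.}
\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
\textbf{Proof} & \textbf{Greedy} & \textbf{Schur} & \textbf{Unimodality}
& \textbf{Condition} \\
& \textbf{recursion} & \textbf{complements} & \textbf{theorem}
& \textbf{number} \\
\midrule
\citet{xue2026} & yes & yes & yes & yes \\
\quad shortened using \citet{elenberg2018} & yes & yes & yes & yes \\
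\midrule
\textbf{This paper} & yes & no & no & no \\
\bottomrule
\end{tabular}
\end{table}

It can. The paper makes three contributions.
\begin{itemize}
\item We prove the guarantee by applying the greedy recursion to a geometric
continuation of the stopped path. This removes both the unimodality step and
its hypothesis.
\item We show that unimodality follows from the two-token case of the
inequality behind that recursion, so both theorems of \citet{xue2026} rest on
one elementary lemma.
\item We give an instance on which unimodality fails, and on which our
guarantee is tight up to a constant factor.
\end{itemize}

\section{Motivation}

\subsection{Background of ME-Decoding}

Let $\V$ be a pool of $N$ tokens with probabilities $p=(p_i)$ and unit
embeddings $\boldsymbol e_i$. The similarity matrix is the Gaussian kernel
$K_{ij}=\exp\{-(1-\boldsymbol e_i^\top\boldsymbol e_j)/\epsilon\}$, with
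bandwidth $\epsilon>0$. As in \citet{xue2026}, $K$ is positive definite, which
is needed for the energy below to be defined on all subsets. We use only this
fact, the unit diagonal and, in Theorem~\ref{thm:unimodal} alone, the
nonnegativity of the entries.

For $\lambda>0$ put $c=1+\lambda(1-\sum_i p_i^2)\ge1$. The energy and the
score of $S\subseteq\V$ are
\[
\MEE(S)=p_S^\top K_S^{-1}p_S,\qquad \MES_\lambda(S)=\MEE(S)/c^{|S|},
\]
where $K_S$ is the principal submatrix on $S$ and $\MEE(\varnothing)=0$. Write
$\MES_\lambda^\star=\max_{S\subseteq\V}\MES_\lambda(S)$.

The greedy path starts at $S_0=\varnothing$. For $t<N$, the set $S_{t+1}$ is
obtained by adding a token $j\notin S_t$ that maximizes $\MEE(S_t\cup\{j\})$,
with ties broken arbitrarily. The first token is a most probable one, because
$\MEE(\{j\})=p_j^2$. Set
\[
F_t=\MEE(S_t),\qquad \Delta_t=F_{t+1}-F_t,\qquad \MES_t^g=F_t/c^t .
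\]
The algorithm returns $S_\tau$, where $\tau$ is the first $t<N$ with
$\MES^g_{t+1}\le\MES^g_t$, and $\tau=N$ if there is none. Thus
\begin{equation}\label{eq:stop}
\MES_0^g<\dots<\MES_\tau^g,
\qquad\text{and}\qquad
\Delta_\tau\le(c-1)F_\tau\quad\text{if }\tau<N.
\end{equation}

Let $m$ and $M$ be the smallest and largest eigenvalues of $K$. The unit
diagonal gives $0<m\le1$. In the notation of \citet{xue2026},
$m=\lambda_{\min}(K,N)$. Their $\kappa_N(K)$, the largest condition number of
a principal submatrix, equals $M/m$, since every such submatrix has its
spectrum in $[m,M]$.

\subsection{Connection to Forward Regression}

The energy is the explained variance in a linear regression with correlation
matrix $K$, and the greedy path is forward regression. The basic estimate for
that method is
\begin{equation}\label{eq:gain}
\MEE(S)-F_t\le\frac{|S\setminus S_t|}{m}\,\Delta_t
\qquad(S\subseteq\V,\ 0\le t<N).
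\end{equation}
This inequality is known; see \citet[Lemma~2.4]{das2011} and
\citet[Lemma~5]{boutsidis2015}. We prove it in full in Lemma~\ref{lem:gain},
by the quadratic case of the convexity argument of \citet{shalev2010} and
\citet{elenberg2018}. When $|S|=k$, it says that each greedy step closes at
least a fraction $m/k$ of the gap to $\MEE(S)$. Iterating such a bound $k$
times is the method of \citet{nemhauser1978}.

\section{Method: Geometric Continuation}

\subsection{Construction of the Comparison Sequence}

If the optimal set has $k>\tau$ tokens, the algorithm stops before the $k$
iterations are complete. We supply the missing terms by holding the score at
its final value:
\begin{equation}\label{eq:G}
G_t=c^t\,\MES^g_{\min(t,\tau)}=
\begin{cases}
F_t, & t\le\tau,\\
c^{\,t-\tau}F_\tau, & t\ge\tau.
\end{cases}
\end{equation}
By \eqref{eq:stop}, every increment of $G$ after time $\tau$ is at least the
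rejected gain $\Delta_\tau$. That gain was already enough to close a fraction
$m/k$ of the gap at time $\tau$, and later gaps are no larger. So $G$ obeys
the greedy recursion at every step, whatever the true path does after $\tau$.

\subsection{Theoretical Properties}

The two theorems are numbered as their counterparts in \citet{xue2026}, and
each contains its counterpart. They are proved in Appendix~\ref{app:proof},
and neither proof uses the other theorem. The first describes the shape of the
greedy path.

\begin{theorem}[Unimodality from the Smallest Eigenvalue]
\label{thm:unimodal}
Suppose that $2/m-1\le c$, which holds in particular whenever
$\kappa_N(K)\le c$. If $\MES^g_{t+1}\le\MES^g_t$ for some $t<N$, then
$\MES^g_{s+1}\le\MES^g_s$ for all $t\le s<N$. Hence
\[
\MES^g_\tau=\max_{0\le s\le N}\MES^g_s .
\]
\end{theorem}

Like \citet{xue2026}, we obtain unimodality from the bound
$\Delta_{t+1}\le c\Delta_t$. Our observation is that this bound follows from
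\eqref{eq:gain} with $S=S_{t+2}$. The second theorem is the main result.

\begin{theorem}[Approximation Guarantee without a Condition Number]
\label{thm:approx}
For every positive definite $K$ with unit diagonal and every $c\ge1$,
\[
\MES^g_\tau\ge\bigl(1-e^{-m}\bigr)\MES^\star_\lambda,
\qquad m=\lambda_{\min}(K,N).
\]
\end{theorem}

The original statement has the same conclusion and additionally assumes
$\kappa_N(K)\le c$. With the default $\lambda=0.9$, that assumption requires
the kernel matrix of the whole pool to have condition number below $1.9$.

\section{Examples}
\label{sec:examples}

Two examples show that the theorems cover new cases; the proofs do not depend
on them. Both use $\lambda=0.9$, $p=(\frac23,\frac13,0,\dots,0)$,
$\boldsymbol e_1\perp\boldsymbol e_2$, and the adaptive bandwidth
$\epsilon=\frac12\sum_{i,j}p_ip_j(1-\boldsymbol e_i^\top\boldsymbol e_j)$ of
\citet{xue2026}. Then $c=1.4$ and $\epsilon=2/9$, and orthogonal embeddings
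have similarity $\delta=e^{-9/2}\approx0.011$.

\paragraph{A Large Pool.}
Take $N=512$ orthonormal embeddings. Then $m=1-\delta$ and $M=1+511\delta$.
The original hypothesis fails, since $\kappa_N(K)>6$. Theorem~\ref{thm:unimodal}
applies, since $2/m-1<1.03$.

\paragraph{A Path That Is Not Unimodal.}
Take $N=3$ and $\boldsymbol e_3\perp\boldsymbol e_1$, with $\boldsymbol e_3$
so close to $\boldsymbol e_2$ that $\rho=K_{23}\in[0.95,1)$. Then $m=1-\rho$
and $F_1=4/9$. The two gains available at the second step are
\[
\frac{(1-2\delta)^2}{9(1-\delta^2)}
\qquad\text{and}\qquad
\frac{4\delta^2}{9(1-\delta^2)} .
\]
Both are below $1/9<(c-1)F_1$, so $\tau=1$. However,
$F_3\ge\MEE(\{2,3\})=1/(9(1-\rho^2))$, which gives
\[
\frac{\MES^g_\tau}{\MES^g_3}\le4c^2(1-\rho^2)<1,
\qquad
\frac{\MES^g_\tau}{\MES^\star_\lambda}\le4c(1-\rho^2)<12m .
\]
The first inequality shows that the algorithm can miss the best prefix, so
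unimodality cannot give Theorem~\ref{thm:approx} in general. The second shows
that the factor $1-e^{-m}$ has the correct order as $m\to0$.

\section{Conclusion}

The approximation guarantee for ME-Decoding follows from the one-step
inequality of forward regression and the stopping test alone. Unimodality is a
separate consequence of the same inequality, and the guarantee holds even when
it fails.

\section*{Limitations}

We do not improve the factor $1-e^{-m}$, which is small when the pool contains
nearly identical embeddings. Section~\ref{sec:examples} shows that a loss of
this order can occur, but does not determine the best constant. The results
concern the selection score, and say nothing about the quality of the
generated text.

\appendix
\section{Proofs of Theoretical Results}
\label{app:proof}

\begin{lemma}[One-Step Gain Bound]
\label{lem:gain}
For $0\le t<N$ we have $\Delta_t\ge0$, and \eqref{eq:gain} holds for every
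$S\subseteq\V$.
\end{lemma}

\begin{proof}
Let $q(x)=2p^\top x-x^\top Kx$. By completing the square, $\MEE(T)$ is the
maximum of $q$ over vectors supported on $T$, attained at $x_T=K_T^{-1}p_T$.
Let $x$ be this maximizer for $T=S_t$. Then $r=p-Kx$ vanishes on $S_t$, and
for every $h$,
\[
q(x+h)-F_t=2r^\top h-h^\top Kh .
\]
For $j\notin S_t$, take $h_j=r_j$ and all other entries of $h$ zero. Since
$K_{jj}=1$, we get
\[
0\le r_j^2\le\MEE(S_t\cup\{j\})-F_t\le\Delta_t .
\]
Now choose $h$ so that $x+h$ is the maximizer for $T=S$. Then $h$ is supported
on $S\cup S_t$, so $r_jh_j=0$ outside $S\setminus S_t$. Since
$h^\top Kh\ge m\|h\|^2$,
\[
\MEE(S)-F_t
\le\sum_{j\in S\setminus S_t}\bigl(2r_jh_j-mh_j^2\bigr)
\le\sum_{j\in S\setminus S_t}\frac{r_j^2}{m}
\le\frac{|S\setminus S_t|}{m}\,\Delta_t . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:unimodal}}]
For $t\le N-2$, inequality \eqref{eq:gain} with $S=S_{t+2}$ reads
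$\Delta_t+\Delta_{t+1}\le2\Delta_t/m$. Hence
$\Delta_{t+1}\le(2/m-1)\Delta_t\le c\Delta_t$, which rearranges to
\[
F_{t+2}-cF_{t+1}\le F_{t+1}-cF_t .
\]
So once $F_{t+1}-cF_t=c^{t+1}(\MES^g_{t+1}-\MES^g_t)$ is nonpositive, it stays
nonpositive. Together with \eqref{eq:stop}, this gives both conclusions.

To compare the hypotheses we use the usual Perron--Frobenius device. Let $v$
be a unit eigenvector for $m$, and let $w_i=|v_i|$. Since $K_{ij}\ge0$,
\[
M+m\ge w^\top Kw+v^\top Kv
=\sum_{i,j}K_{ij}\bigl(|v_iv_j|+v_iv_j\bigr)\ge2\sum_iv_i^2=2 .
\]
Therefore $2/m-1\le M/m=\kappa_N(K)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:approx}}]
The empty set has score zero, so fix $S\subseteq\V$ with $k=|S|\ge1$. For
$0\le t<k$ and $u=\min(t,\tau)$, the sequence \eqref{eq:G} satisfies
\[
G_t\ge F_u,\qquad G_{t+1}-G_t\ge\Delta_u .
\]
Indeed, both are equalities if $t<\tau$. If $t\ge\tau$, then $\tau<N$ and
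$G_t\ge F_\tau$, so \eqref{eq:stop} gives
$G_{t+1}-G_t=(c-1)G_t\ge\Delta_\tau$. Applying \eqref{eq:gain} at time $u$, we
obtain
\[
\MEE(S)-G_t\le\MEE(S)-F_u\le\frac km\,\Delta_u\le\frac km\,(G_{t+1}-G_t).
\]
That is, $\MEE(S)-G_{t+1}\le(1-m/k)\bigl(\MEE(S)-G_t\bigr)$. Since $G_0=0$ and
$1-m/k\ge0$,
\[
\MEE(S)-G_k\le(1-m/k)^k\,\MEE(S)\le e^{-m}\,\MEE(S).
\]
The scores increase up to time $\tau$, so
\[
\MES^g_\tau\ge\MES^g_{\min(k,\tau)}=G_k/c^k
\ge\bigl(1-e^{-m}\bigr)\MES_\lambda(S). \qedhere
\]
\end{proof}

\begin{remark}[Kernels with Negative Entries]
ME-Decoding has $K_{ij}>0$, but the original unimodality argument does not use
this sign. The two-token argument also extends to signed kernels when
$\kappa_N(K)\le c$. Let $A=S_{t+2}\setminus S_t$, let $D$ be the $2\times2$
Schur complement of $K_{S_t}$ in $K_{S_{t+2}}$, and let $r$ be as in
Lemma~\ref{lem:gain}. By block elimination, adding $B\subseteq A$ to $S_t$
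gains $r_B^\top D_B^{-1}r_B$. Thus $r_j^2\le D_{jj}\Delta_t$ for $j\in A$, and
\[
\Delta_t+\Delta_{t+1}\le\frac{\|r_A\|^2}{\lambda_{\min}(D)}
\le\frac{\operatorname{tr}D}{\lambda_{\min}(D)}\,\Delta_t
=\Bigl(1+\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)}\Bigr)\Delta_t .
\]
Since $D^{-1}$ is a principal submatrix of $K_{S_{t+2}}^{-1}$, the last ratio
is at most $\kappa_N(K)$. So $\Delta_{t+1}\le c\Delta_t$, and unimodality
follows as before.
\end{remark}

\end{document}
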